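\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\DeclareMathOperator{\e}{\mathrm{e}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{\LARGE \bf
Global Dynamics of the Impulsive Goodwin's Oscillator\\ under Relay and Steep Modulation
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
The Impulsive Goodwin's Oscillator (IGO) is a linear cascade under impulsive feedback that is modulated in amplitude and frequency. Its stability theory is mostly local and concerns the 1-cycle, which steep modulation destabilizes. This paper asks where the solutions go then. For relay (two-level) modulation and a cascade of any order $m\ge2$, two inequalities that are linear in the impulse weights are shown to be necessary and sufficient for the following property: at every threshold, all solutions converge to one and the same regime, in which weak and strong impulses are interleaved as evenly as possible. For the classical third-order model, a single inequality suffices. When the criterion holds, the limit regime follows an explicit devil's staircase and has the narrowest output corridor among all schedules that use the same two actions in the same proportion. In an adjacent parameter range, two stable cycles coexist without delay or forcing. Finally, suppose that the criterion holds and that the firing interval is constant or always exceeds the peak time of the impulse response. Then, at almost every threshold, any sufficiently steep continuous saturated modulation makes almost all solutions converge to a single stable cycle.
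\end{abstract}

\section{INTRODUCTION}

Many regulators act through separate doses and adjust both the size of a dose and the time until the next one. Pulsatile hormone secretion and intermittent drug administration are familiar examples. The Impulsive Goodwin's Oscillator (IGO)~\cite{Aut09,PRM24} models this mechanism by a chain of first-order compartments under pulse-modulated negative feedback. It also serves as a dosing controller that keeps the output in a prescribed corridor~\cite{MPZ24,MP26b}.

The theory of the IGO centers on the 1-cycle, the periodic solution with one impulse per period. Proskurnikov and Medvedev~\cite{PM24} related its local stability to an inequality that is linear in the slopes of the modulation functions. That inequality is necessary for stability; the complete third-order test, given later in~\cite{MPZ25}, contains two further conditions. Non-local attractivity has been analyzed for a first-order plant~\cite{MP26a}. For higher orders, what is known about the attractors that replace an unstable 1-cycle comes mainly from numerical bifurcation analysis~\cite{ZCM12}.

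Two observations in~\cite{PM24} lie beyond the local theory. First, when the slopes are made too large, the loop settles on another cycle whose output stays close to the intended corridor. Second, coexisting attractors had been seen only after a delay or an external signal was added to the model. Both matter in dosing, where a poorly known patient sensitivity can make the loop gain much higher than intended. One would like to know whether the outcome is then independent of the initial state, what it is, and how good it is.

This paper addresses these questions at high gain, for cascades of any order $m\ge2$ under simultaneous amplitude and frequency modulation. In the relay limit, the global behavior turns out to be governed by a linear inequality of the same shape as the local one. Together with a sign condition that is redundant for $m\le3$, it holds if and only if, at every threshold, all solutions lock onto one evenly distributed dosing pattern (Theorem~\ref{thm.main}). The corridor of this pattern cannot be improved by any schedule of the same two actions in the same proportion (Theorem~\ref{thm.corridor}). Under an additional timing condition, and at almost every threshold, the pattern attracts almost all solutions when the relay is replaced by a sufficiently steep continuous saturated law (Theorem~\ref{thm.steep}). No separation of time scales in the plant is assumed.

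Section~\ref{sec.igo} introduces the model and the dosing patterns. Section~\ref{sec.global} reviews the related theory of piecewise contractions and states the results. Section~\ref{sec.example} gives examples, and the Appendix contains the proofs.

\section{IMPULSIVE GOODWIN'S OSCILLATOR}\label{sec.igo}

The plant is the cascade of order $m\ge2$
\begin{equation}\label{eq.plant}
\dot x=Ax,\quad y=Cx,\quad
A=\begin{bmatrix}-a_1&&\\ g_1&\ddots&\\ &g_{m-1}&-a_m\end{bmatrix},
\end{equation}
where $A$ is lower bidiagonal, $a_i,g_i>0$, and $C=[0,\dots,0,1]$. The rates $a_i$ may coincide. Let $B=[1,0,\dots,0]^\top$, and let $h(t)=C\e^{At}B$ be the impulse response. Inequalities between vectors or matrices are entrywise.

\subsection*{Impulsive feedback}

At the firing time $t_n$, the state jumps by $F(y(t_n))B$, and the next impulse is scheduled for $t_{n+1}=t_n+\Phi(y(t_n))$. The function $F$ is non-increasing, $\Phi$ is non-decreasing, and
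\[
0<F_1\le F\le F_2,\qquad 0<\Phi_1\le\Phi\le\Phi_2 .
\]
It is assumed throughout that $F_1<F_2$ or $\Phi_1<\Phi_2$. The states $X_n=x(t_n^-)$, with $X_0\ge0$, satisfy~\cite{Aut09}
\begin{equation}\label{eq.map}
X_{n+1}=Q(X_n),\quad Q(x)=\e^{A\Phi(Cx)}\bigl(x+F(Cx)B\bigr).
\end{equation}
The weakest and the strongest action give the affine maps
\[
Q_0(x)=\e^{A\tau_0}(x+F_1B),\quad Q_1(x)=\e^{A\tau_1}(x+F_2B),
\]
where $\tau_0\triangleq\Phi_2$ and $\tau_1\triangleq\Phi_1$.

\begin{definition}
A solution of the \emph{relay IGO} with threshold $\theta\in\mathbb R$ is a sequence $X_{n+1}=Q_{u_n}(X_n)$, $u_n\in\{0,1\}$, such that
\begin{equation}\label{eq.relay}
u_n=1\Rightarrow CX_n\le\theta,\qquad u_n=0\Rightarrow CX_n\ge\theta .
\end{equation}
The word $(u_n)$ is its \emph{itinerary}. Either action is allowed when $CX_n=\theta$.
\end{definition}

\begin{definition}
Continuous, piecewise $C^1$ modulation functions are \emph{$K$-steep at $\theta$} if there is a compact interval $\Delta\ni\theta$ such that $(F,\Phi)=(F_2,\Phi_1)$ to the left of $\Delta$, $(F,\Phi)=(F_1,\Phi_2)$ to the right of $\Delta$, and $\Phi'-F'\ge K$ inside $\Delta$ wherever the derivatives exist.
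\end{definition}

Affine laws with saturation are the main example. The length of $\Delta$ is at most $(F_2-F_1+\Phi_2-\Phi_1)/K$, so the relay is the limit $K\to\infty$. For $\theta>0$, it is also the limit $\nu\to\infty$ of the Hill laws used in endocrine modeling,
\begin{equation}\label{eq.hill}
F=F_1+\frac{F_2-F_1}{1+(y/\theta)^\nu},\quad
\Phi=\Phi_2-\frac{\Phi_2-\Phi_1}{1+(y/\theta)^\nu}.
\end{equation}

\subsection*{Dosing patterns and rotations}

Since $A$ is Hurwitz, each two-sided word $u\in\{0,1\}^{\mathbb Z}$ determines a unique bounded sequence with $X_{n+1}(u)=Q_{u_n}(X_n(u))$. The vector $X_n(u)$ is positive and is a continuous function of the letters before $u_n$. The word is \emph{admissible} for $\theta$ if \eqref{eq.relay} holds for all $n\in\mathbb Z$.

A \emph{limit word} of an itinerary is a limit point of its shifts $(u_{n+k})_k$ as $n\to\infty$. The shifted states converge along the same subsequence, so the limit words of a relay solution are admissible.

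For $\alpha\in[0,1]$, let $\Omega_\alpha$ be the set of \emph{mechanical words} $u_n=N_{n+1}-N_n$, where, for some $\gamma\in\mathbb R$,
\[
N_n\equiv\lfloor n\alpha+\gamma\rfloor\quad\text{or}\quad N_n\equiv\lceil n\alpha+\gamma\rceil .
\]
These words spread a proportion $\alpha$ of ones as evenly as possible: any $k$ consecutive letters contain $\lfloor k\alpha\rfloor$ or $\lceil k\alpha\rceil$ ones. The set $\Omega_\alpha$ is compact, and the shifts of each of its words are dense in it~\cite{MH40,L02}. For $\alpha=p/q$ in lowest terms, it consists of the $q$ shifts of one periodic word. For irrational $\alpha$, its words are aperiodic (Sturmian).

\begin{definition}
A solution \emph{locks onto the rotation $\alpha$} if all limit words of its itinerary belong to $\Omega_\alpha$.
\end{definition}

The limit set of $(X_n)$ is then $\mathcal A_\alpha=\{X_0(u):u\in\Omega_\alpha\}$. If $\alpha=p/q$, the itinerary becomes exactly periodic after finitely many impulses, and the solution converges exponentially to a $q$-cycle. Any cycle on which $CX_n\ne\theta$ for all $n$ is exponentially orbitally stable, because $Q_0,Q_1$ are contractions in a common norm.

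\section{GLOBAL DYNAMICS AT HIGH GAIN}\label{sec.global}

For a 1-cycle with period $T$, fixed point $X$, and $y_0=CX$, the inequality of~\cite{PM24} reads
\begin{equation}\label{eq.local}
C(I+\e^{AT})^{-1}\bigl(F'(y_0)J+\Phi'(y_0)D\bigr)>-1,
\end{equation}
where $J=\e^{AT}B$ and $D=AX$. Equality marks period doubling. The concern here is with slopes far beyond this boundary.

\subsection*{Limits of the theory of piecewise contractions}

The relay IGO is a piecewise affine contraction. Scalar maps of this kind reduce to monotone circle maps, and their devil's staircases are classical~\cite{NS72,K80,BC99,LN18}. That reduction is not available for $m\ge2$.

In higher dimensions, typical piecewise contractions are asymptotically periodic~\cite{GP24,JL24}, but these theorems do not say how many cycles there are or what their itineraries are. The quasi-contractions of Gambaudo and Tresser~\cite{GT88} have at most two cycles, with mechanical itineraries; see the survey~\cite{GAK17}. Contraction of each branch does not give this conclusion, as the 4-cycle in Theorem~\ref{thm.main} shows. For relay systems with a fixed sampling period, unimodal oscillations under a decreasing impulse response are studied in~\cite{TGC26}. In the IGO, the sampling instants depend on the state, and $h$ is neither monotone nor convex.

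\subsection*{Main result: a linear criterion for global locking}

Let $P=\Phi_1+\Phi_2$ and $M=\e^{AP}$. The compositions $Q_1Q_0$ and $Q_0Q_1$ have the same linear part $M$, so they differ by a constant vector,
\begin{equation}\label{eq.v}
\begin{aligned}
v&\triangleq Q_1Q_0(x)-Q_0Q_1(x)\\
&=F_2(\e^{A\Phi_1}-M)B-F_1(\e^{A\Phi_2}-M)B .
\end{aligned}
\end{equation}
The function $d(s)\triangleq C\e^{As}v$ is the effect on the output, after a time $s$, of exchanging two consecutive actions. For integers $i,j\ge1$, put $s_{ij}=(i-1)\tau_0+(j-1)\tau_1$. With $Z_0$ the fixed point of $Q_0$, define
\begin{equation}\label{eq.theta}
\begin{aligned}
\Theta^-(\alpha)&=CZ_0+\sum\nolimits_{j<(i+j)\alpha}d(s_{ij}),&&0<\alpha\le1,\\
\Theta^+(\alpha)&=CZ_0+\sum\nolimits_{j\le(i+j)\alpha}d(s_{ij}),&&0\le\alpha<1,
\end{aligned}
\end{equation}
and $\Theta^-(0)=-\infty$, $\Theta^+(1)=+\infty$. Let $I_\alpha$ be the set of real $\theta$ with $\Theta^-(\alpha)\le\theta\le\Theta^+(\alpha)$.

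\begin{theorem}\label{thm.main}
The following statements are equivalent.
\begin{enumerate}
\item For every threshold $\theta$, all solutions of the relay IGO lock onto one and the same rotation $\alpha(\theta)$.
\item $Cv>0$ and
\begin{equation}\label{eq.main}
C\bigl(I+\e^{A(\Phi_1+\Phi_2)}\bigr)^{-1}v>0 .
\end{equation}
\end{enumerate}
For $m\le3$, inequality \eqref{eq.main} alone implies $Cv>0$.

When these statements hold, $\alpha(\theta)=\alpha$ exactly for $\theta\in I_\alpha$. The function $\alpha(\theta)$ is continuous and non-decreasing, and every rational value $p/q\in[0,1]$ has a plateau $I_{p/q}$ of positive length. The thresholds that are not interior to a plateau form a set of Hausdorff dimension zero.

If instead $Cv\ge0$ and the left-hand side of \eqref{eq.main} is negative, then a stable 2-cycle with pattern $01$ and a stable 4-cycle with pattern $0011$ coexist for an open interval of thresholds.
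\end{theorem}

Let $[\underline y_\alpha,\overline y_\alpha]$ be the range of the continuous-time output $y(t)$ along the words of $\Omega_\alpha$. It is the limiting corridor of every solution that locks onto $\alpha$.

\begin{theorem}\label{thm.corridor}
Let $Cv\ge0$. Apply an arbitrary sequence of actions $Q_{u_0},Q_{u_1},\dots$ from an arbitrary initial state, and let $\alpha$ be a limit point of $(u_0+\dots+u_{n-1})/n$. Then
\[
\liminf_{t\to\infty}y(t)\le\underline y_\alpha,\qquad \limsup_{t\to\infty}y(t)\ge\overline y_\alpha .
\]
Consequently, under statement 2) of Theorem~\ref{thm.main}, if some schedule of the two actions keeps all limit values of $y$ in a given interval, then so do all solutions of the relay IGO with a suitable threshold.
\end{theorem}

The last theorem returns to continuous modulation. The condition $\dot h(\Phi_1)<0$ in it says that the response to an impulse has passed its peak before the next impulse can be fired.

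\begin{theorem}\label{thm.steep}
Let statement 2) of Theorem~\ref{thm.main} hold, and let $\theta$ be interior to a plateau $I_{p/q}$.
\begin{enumerate}
\item Suppose that $\Phi_1=\Phi_2$ or $\dot h(\Phi_1)<0$. There is $K$, depending on the plant, the bounds $F_i,\Phi_i$, and $\theta$, with the following property. For all $F,\Phi$ that are $K$-steep at $\theta$, the set $\mathcal A_{p/q}$ is an exponentially stable $q$-cycle of \eqref{eq.map}, and it attracts all $X_0\ge0$ outside a closed set of Lebesgue measure zero.
\item For Hill laws \eqref{eq.hill} with $\theta>0$ and large $\nu$, the IGO has a stable $q$-cycle that tends to $\mathcal A_{p/q}$ as $\nu\to\infty$. In any bounded set of initial states, the measure of those not attracted to it tends to zero.
\end{enumerate}
\end{theorem}

\subsection*{Discussion}

First, \eqref{eq.main} is a global counterpart of \eqref{eq.local}. The period of the 1-cycle is replaced by that of the 2-cycle, and the vector of slopes by the exchange vector $v$. Given $Cv>0$, the inequality says only that the pattern $0011$ cannot be sustained. Theorem~\ref{thm.main} shows that excluding this one pattern excludes every uneven pattern at every threshold.

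Second, multistability requires neither delay nor forcing. The two coexisting cycles avoid the threshold, so they persist for $K$-steep and Hill laws with large $K$ and $\nu$. When $Cv<0$, the theorem asserts only that statement 1) fails; coexistence is not claimed there.

Third, Theorem~\ref{thm.corridor} gives a reason, at high gain, for the benign loss of stability noticed in~\cite{PM24}. Once the controller is confined to its two extreme actions, neither memory nor full state measurement can improve on the corridor that the threshold rule finds by itself. The optimality of even spacing is an old idea~\cite{H78,H85}. The point here is that it holds for the continuous-time corridor with unequal firing intervals, and that output feedback attains it from every initial state.

Finally, the length of $I_{p/q}$ decays exponentially with $q$, so long cycles are rare. In the setting of part 1) of Theorem~\ref{thm.steep}, any chaotic motion is confined to a null set, and for $q\ge2$ so is the basin of any 1-cycle.

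\section{NUMERICAL EXAMPLES}\label{sec.example}

Consider the atracurium model of~\cite{PM24,MPZ25}, in which $(a_1,a_2,a_3)=(a,4a,10a)$, $g_1=a$, $g_2=40a^2$, and $a=0.0374$. Its impulse response
\[
h(t)=\tfrac{20a}{27}\bigl(2\e^{-at}-3\e^{-4at}+\e^{-10at}\bigr)
\]
peaks at $t\approx15.75$. The nominal 1-cycle has weight $300$, period $20$, and $y_0\approx13.62$. For $\Phi_1=18$, $\Phi_2=22$, inequality \eqref{eq.main} becomes, after rounding,
\[
0.0076\,F_2-0.0069\,F_1>0 .
\]
It holds for all dose limits, and $\dot h(\Phi_1)<0$, so all three theorems apply. For $F_1=250$, $F_2=350$, the main plateaus are as follows.
\begin{center}
\begin{tabular}{ccc}
$\alpha$ & pattern & $I_\alpha$\\ \hline
$0$ & $0$ & $(-\infty,\,10.05]$\\
$1/3$ & $001$ & $[11.02,\,12.23]$\\
$1/2$ & $01$ & $[12.59,\,14.73]$\\
$2/3$ & $011$ & $[15.16,\,16.56]$\\
$1$ & $1$ & $[18.09,\,\infty)$
\end{tabular}
\end{center}
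Since $y_0$ is interior to $I_{1/2}$, any sufficiently steep saturated design around the nominal point sends almost all solutions to the same 2-cycle.

The boundary of the criterion can be seen in closed form for $m=3$, equal rates $a_i=a$, and $\Phi_1=\Phi_2=T$. With $r=\e^{-aT}$, the samples $h(kT)$ are proportional to $k^2r^k$, and the left-hand side of \eqref{eq.main} is a positive multiple of
\[
r-4r^2-9r^3+16r^4+\dots=\frac{r(1-4r-6r^2+4r^3+r^4)}{(1+r^2)^3}.
\]
Global locking at every threshold therefore holds exactly when
\[
r<\tan(\pi/16)\approx0.199,
\]
and bistability occurs for $\tan(\pi/16)<r\le1/4$. For comparison, the sequence $h(kT)$, $k\ge1$, is non-increasing for $r\le1/4$ and convex only for $r\le(4-\sqrt7)/9\approx0.150$. Thus monotonicity of the sampled response is not sufficient, and its convexity is not necessary. For $m=4$, the corresponding series tends to $1$ as $r\to1$, while $Cv<0$. Hence the sign condition cannot be dropped beyond the third order.

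\section{CONCLUSIONS}

An exact criterion is obtained for the relay IGO to lock, at every threshold, onto a unique evenly distributed dosing pattern. For the third-order model, it is one inequality that is linear in the dose limits. The limit pattern is explicit and is optimal for corridor control with the two extreme actions. Under the hypotheses of Theorem~\ref{thm.steep}, it also attracts almost all solutions for steep saturated modulation. Moderate slopes, and the classification of the attractors when the criterion fails, are not covered.

\section*{APPENDIX: Proofs}

Write $w=(I+M)^{-1}v$, so that \eqref{eq.main} reads $Cw>0$, and put $\delta_j=d(jP)-d((j+1)P)$. Since $Cw=\sum_{j\ge0}(-1)^jd(jP)$,
\begin{equation}\label{eq.odd}
Cv-Cw=\delta_1+\delta_3+\delta_5+\cdots .
\end{equation}
The first two lemmas use the cascade structure.

\begin{lemma}\label{lem.pos}
If $Cv\ge0$, then:
\begin{enumerate}
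\item $v\ge0$, and $\e^{As}v>0$ for $s>0$;
\item $\e^{As}\ge\e^{At}$ whenever $\Phi_1\le s\le t$ and $t\ge P$;
\item $\delta_1\ge\delta_2\ge\dots\ge0$.
\end{enumerate}
Also, if $\dot h(\Phi_1)<0$, then $A\e^{At}B<0$ for all $t\ge\Phi_1$.
\end{lemma}
\begin{proof}
For $i\ge j$, the entry $h_{ij}(t)$ of $\e^{At}$, extended by zero to $t<0$, is a positive multiple of the convolution of the one-sided exponentials $\e^{-a_kt}$, $j\le k\le i$. It is log-concave, since convolution preserves log-concavity~\cite{K68}. Hence $h_{ij}(t-s)/h_{ij}(t)$ is non-decreasing in $t>0$ for every $s\ge0$. As $h=h_{m1}$ is the convolution of $h_{ij}$ with a positive measure on $[0,\infty)$, the ratio $\rho_{ij}=h_{ij}/h$ is non-increasing on $(0,\infty)$.

By \eqref{eq.v},
\[
v_i=F_2h_{i1}(\Phi_1)-F_1h_{i1}(\Phi_2)-(F_2-F_1)h_{i1}(P),
\]
so $v_i\ge\rho_{i1}(\Phi_1)Cv\ge0$. Moreover, $v_1>0$ because $h_{11}$ is strictly decreasing. This proves 1).

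Next,
\[
Cv=F_1\bigl(h(\Phi_1)-h(\Phi_2)\bigr)+(F_2-F_1)\bigl(h(\Phi_1)-h(P)\bigr).
\]
Hence $h(\Phi_1)\ge h(t')$ for some $t'\in(\Phi_1,P]$. Concavity of $\log h$ gives $h(s)\ge h(t)$ for $\Phi_1\le s\le t$, $t\ge t'$. Multiplying by $\rho_{ij}(s)\ge\rho_{ij}(t)$ proves 2), and so $\delta_j\ge0$ for $j\ge1$. In the identity
\[
\delta_j-\delta_{j+1}=CM^{j-1}\bigl[\e^{A\Phi_1}(I-M)\bigr]\bigl[\e^{A\Phi_2}(I-M)\bigr]v,
\]
both brackets are non-negative by 2), which proves 3).

Finally, $\dot h(\Phi_1)<0$ implies $\dot h<0$ on $[\Phi_1,\infty)$ by log-concavity. There, $\dot h_{i1}=\dot\rho_{i1}h+\rho_{i1}\dot h<0$.
\end{proof}

\begin{lemma}\label{lem.three}
If $m\le3$ and $Cw>0$, then $Cv>0$.
\end{lemma}
\begin{proof}
Both numbers depend on the plant only through $h$, which is symmetric in the rates. Assume therefore that $a_1\ge\dots\ge a_m$. Let $\kappa=(\Phi_2-\Phi_1)/2$, $b=P/2>\kappa$, and
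\[
\begin{gathered}
\psi(a)=F_2\e^{\kappa a}-F_1\e^{-\kappa a}-(F_2-F_1)\e^{-ba},\\
\varphi(a)=\psi(a)/(2\cosh ba).
\end{gathered}
\]
Then $w=\varphi(-A)B$. The Opitz formula for functions of a bidiagonal matrix (see~\cite{PRM24}) expresses $w$ through divided differences:
\[
w_1=\varphi(a_1),\;\; w_2=-g_1\varphi[a_1,a_2],\;\; w_3=g_1g_2\varphi[a_1,a_2,a_3].
\]
Here $w_1>0$. It suffices to prove $w\ge0$, because then $Cv=C(I+M)w\ge Cw$. For $m=2$, nothing remains to be shown.

Let $m=3$. For $a>0$,
\[
\psi''-b^2\psi=(\kappa^2-b^2)(F_2\e^{\kappa a}-F_1\e^{-\kappa a})<0,
\]
and therefore
\[
(\varphi'\cosh^2ba)'=\tfrac12(\psi''-b^2\psi)\cosh ba<0 .
\]
Suppose that $w_2<0$. Then $\varphi'>0$ somewhere in $[a_2,a_1]$, whence $\varphi'(a_2)>0$. It follows that $\varphi'\ge\varphi'(a_2)$ on $(0,a_2]$, that $\varphi'\le\varphi'(a_2)$ on $[a_2,\infty)$, and that $\varphi''(a_2)<0$. Thus $\varphi[a_1,a_2,a_3]\le0$, contrary to $w_3=Cw>0$.
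\end{proof}

The next three lemmas treat an arbitrary \emph{pair} of maps $Q_0(x)=\e^{A\tau_0}x+b_0$, $Q_1(x)=\e^{A\tau_1}x+b_1$ with $\tau_0,\tau_1>0$, together with an arbitrary output row $C$. The quantities $P=\tau_0+\tau_1$, $M$, $v$, $d$, $\delta_j$, $s_{ij}$, $Z_0$ and admissibility are defined as before, and $t_{n+1}-t_n=\tau_{u_n}$. Let $Z_{01}$ and $Z_{10}$ be the fixed points of $Q_1Q_0$ and $Q_0Q_1$, that is, the states after the pasts $\dots0101$ and $\dots1010$. Put
\[
S_k(n)=u_{n-1}+\dots+u_{n-k}.
\]

\begin{lemma}\label{lem.formula}
For every two-sided word $u$,
\begin{equation}\label{eq.formula}
X_n(u)=Z_0+\sum_{i,j\ge1:\ S_{i+j-1}(n)\ge j}\e^{As_{ij}}v .
\end{equation}
\end{lemma}
\begin{proof}
Replace a block $u_{n-k-1}u_{n-k}=10$ by $01$. Among the counts, only $S_k(n)$ changes, say from $j-1$ to $j$. The last $k-1$ letters of the past contain $j-1$ ones and $i-1=k-j$ zeros, so both sides gain $\e^{As_{ij}}v$. The difference of the two sides is thus invariant under exchanges. It is continuous in the past and vanishes for the zero past. Exchanges can move finitely many ones arbitrarily far back, so it vanishes for all pasts with finitely many ones. These pasts are dense.
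\end{proof}

Call a pair \emph{regular} if
\begin{enumerate}
\item[(R1)] $d(s)>0$ for all $s\ge0$;
\item[(R2)] $d(s)>d(t)$ whenever $\min(\tau_0,\tau_1)\le s<t$ and $t\ge P$;
\item[(R3)] $\sum_{j\in\mathcal J}\delta_j<d(0)$ for every set $\mathcal J$ of positive integers no two of which are consecutive.
\end{enumerate}
If $Cv>0$ and $Cw>0$, the pair of the IGO is regular. Indeed, Lemma~\ref{lem.pos} gives (R1), and (R2) follows from $d(s)-d(t)\ge(\e^{-a_ms}-\e^{-a_mt})Cv$. Since $\delta_j$ is non-negative and non-increasing, the sum in (R3) is at most the sum in \eqref{eq.odd}, which is less than $Cv=d(0)$.

Interchanging the letters while replacing $(C,\theta)$ by $(-C,-\theta)$ preserves $d$, regularity, and admissibility. This is referred to below as \emph{symmetry}. The following lemma is the key step.

\begin{lemma}\label{lem.key}
Let the pair be regular. If $\theta<CZ_{01}$, no admissible word contains $11$. If $\theta>CZ_{10}$, no admissible word contains $00$.
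\end{lemma}
\begin{proof}
By symmetry, it suffices to treat $\theta<CZ_{01}$. Let $u$ be admissible. Define an integer walk by $H_{n+1}-H_n=2u_n-1$, and let $L_n=\min(H_n,H_{n+1})$ be the level of its $n$th step. Then
\[
L_n-L_{n-1}=u_{n-1}+u_n-1 .
\]
The level rises at $11$, falls at $00$, and is otherwise unchanged.

\emph{Step 1: $L_n$ is bounded below as $n\to-\infty$.}
Choose $k_0\ge1$ so that the sum of $d(s_{ij})$ over $i+j-1>k_0$ is less than $CZ_{01}-\theta$. Suppose that $L_n>L_{n-k}$ for $1\le k\le k_0$. Then $u_{n-1}=u_n=1$ and $H_n\ge H_{n-k}$, that is, $S_k(n)\ge\lceil k/2\rceil$ for these $k$. The past $\dots0101$ has the counts $\lceil k/2\rceil$. Hence \eqref{eq.formula} and (R1) give $CX_n>\theta$, contrary to $u_n=1$.

It follows that $\max(L_{n-1},\dots,L_{n-k_0})$ is non-increasing in $n$. It differs from $L_n$ by at most $k_0$, which proves the claim.

\emph{Step 2: an identity.}
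Let $W_n=Q_{1-u_n}Q_{u_n}(X_n)-X_n$. Writing $a=u_{n-1}$, one has
\[
\e^{A\tau_a}W_{n-1}=Q_aQ_{1-a}(X_n)-X_n .
\]
By the definition of $v$, this gives
\[
W_n=\e^{A\tau_a}W_{n-1}-(L_n-L_{n-1})v .
\]
For a fixed $n$, put $d_k=d(t_n-t_{n-k})$ and $\ell_k=L_{n-k}-L_n$. The sequence $W_n$ is bounded, $|\ell_k|\le k$, and $d_k$ decays exponentially. Iteration and summation by parts therefore yield
\begin{equation}\label{eq.abel}
CW_n=\sum_{k\ge0}(\ell_{k+1}-\ell_k)d_k=\sum_{k\ge1}\ell_k(d_{k-1}-d_k).
\end{equation}

\emph{Step 3: visits to the lowest level are short.}
Suppose that $u_{n'-1}u_{n'}=11$. By Step 1, $L_*=\min_{j\le n'}L_j$ exists, and $L_{n'}>L_*$. A \emph{visit} is a maximal run of consecutive indices $j<n'$ with $L_j=L_*$. Let $n+1$ be the last index of a visit. Then $u_{n+1}=u_{n+2}=1$, and $u_n=0$, since otherwise $L_n<L_*$. Thus $L_n=L_*$ and all $\ell_k\ge0$. Admissibility gives
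\begin{equation}\label{eq.neg}
CW_n=CX_{n+2}-CX_n\le0 .
\end{equation}

Assume that $u_{n-1}=1$. Minimality of $L_*$ forces $u_{n-2}=0$, so $\ell_1=\ell_2=0$ and $t_n-t_{n-2}=P$. By (R2), $d_{k-1}>d_k$ for $k\ge3$. Now \eqref{eq.abel} and \eqref{eq.neg} force $\ell_k=0$ for all $k$. The past is then alternating and $CX_{n+2}=CZ_{01}>\theta$, contrary to $u_{n+2}=1$.

Hence $u_{n-1}=0$. Every visit thus consists of exactly two indices, which carry the letters $01$.

\emph{Step 4: the lowest level cannot be left.}
Fix a visit $\{n,n+1\}$, and let $r\ge1$ be the number of zeros immediately preceding $u_n$. If $r=\infty$, then $CW_n=\sum_kd_k>0$, contrary to \eqref{eq.neg}. Otherwise, $\ell_k=k$ for $k\le r$, $\ell_{r+1}=r$, and $t_n-t_{n-r-1}\ge P$. By (R2), the first $r+1$ terms of the last sum in \eqref{eq.abel} add up to
\[
d_0+\dots+d_{r-1}-rd_{r+1}\ge d_0-d_{r+1}.
\]
The differences $d_{k-1}-d_k$ with $k\ge r+2$ are positive and sum to $d_{r+1}$. Since the $\ell_k$ are non-negative integers,
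\[
CW_n\ge d(0)-\sum_{k\ge r+2:\ \ell_k=0}(d_{k-1}-d_k).
\]
The subtracted terms come from the earlier visits $\{i,i+1\}$. For such a visit, $H_i=H_{i+2}=H_n$, so the block $u_{i+2}\dots u_{n-1}$ has equally many zeros and ones, say $j\ge1$ of each. Hence $t_n-t_{i+2}=jP$ and $t_n-t_i=(j+1)P$, and the visit contributes exactly $\delta_j$. Distinct visits are not adjacent, so their values of $j$ differ by at least two. By (R3), $CW_n>0$, again contrary to \eqref{eq.neg}.
\end{proof}

A word is \emph{balanced} if the numbers of ones in any two of its blocks of equal length differ by at most one. Two standard facts are used~\cite[Sec.~2.1]{L02}. An unbalanced word contains both $0z0$ and $1z1$ for some finite, possibly empty, word $z$. A balanced word has a slope $\beta\in[0,1]$ such that $|S_k(n)-k\beta|\le1$ for all $k,n$. The substitution in the next proof is the usual one in the theory of Sturmian words; what matters is that it preserves regularity.

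\begin{lemma}\label{lem.bal}
Every admissible word of a regular pair is balanced.
\end{lemma}
\begin{proof}
Otherwise, among all regular pairs, thresholds, and admissible words that contain both $0z0$ and $1z1$, choose an instance with the shortest $z$. Since $CZ_{01}-CZ_{10}=\sum_{j\ge0}d(jP)>0$, at least one case of Lemma~\ref{lem.key} applies. By symmetry, assume that $u$ does not contain $11$.

Then, up to a shift, $u=\chi(u')$ for a two-sided word $u'$, where $\chi(0)=0$ and $\chi(1)=10$. The word $u'$ is admissible, with the same threshold, for the pair
\[
\tilde Q_0=Q_0,\qquad \tilde Q_1=Q_0Q_1 .
\]
This pair has $\tilde P=P+\tau_0$ and $\tilde v=\e^{A\tau_0}v$, so $\tilde d(s)=d(s+\tau_0)$. By (R2), $\tilde d(s)>\tilde d(t)$ whenever $0\le s<t$ and $t\ge\tilde P$. Therefore its sums in (R3) are at most $\tilde d(\tilde P)<\tilde d(0)$, and the new pair is regular.

As $1z1$ does not contain $11$, the word $z$ is non-empty and begins and ends with $0$. Thus $z=0\chi(z')$ with $z'$ shorter than $z$. A block of $\chi$ begins at every $1$ and after every $0$. The occurrences of $1z10=\chi(1z'1)$ and $0z0=0\chi(0z'0)$ in $u$ therefore show that $u'$ contains $1z'1$ and $0z'0$. This contradicts the choice of $z$.
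\end{proof}

\subsection*{The proof of Theorem~\ref{thm.main}}

\emph{The staircase.} Assume statement 2). For a word in $\Omega_\alpha$,
\[
\begin{aligned}
u_n=1&\ \Rightarrow\ S_k(n)\le\lceil(k+1)\alpha\rceil-1,\\
u_n=0&\ \Rightarrow\ S_k(n)\ge\lfloor(k+1)\alpha\rfloor .
\end{aligned}
\]
At the index $-1$, the first bound is attained for all $k$ by $N_n=\lfloor n\alpha\rfloor$ if $\alpha>0$, and the second by $N_n=\lceil n\alpha\rceil$ if $\alpha<1$. By \eqref{eq.formula}, $\Theta^-(\alpha)$ is the largest output at a one, and $\Theta^+(\alpha)$ is the smallest output at a zero. So all words of $\Omega_\alpha$ are admissible exactly when $\theta\in I_\alpha$.

Up to the constant $CZ_0$, formulas \eqref{eq.theta} give the left- and right-continuous distribution functions of a finite measure with a positive atom at every rational point of $(0,1)$. Hence the sets $I_\alpha$ partition $\mathbb R$ in increasing order and define a continuous non-decreasing function $\alpha(\theta)$. Removing the open plateaus with $q\le k$ leaves at most $k^2$ intervals. Their total length is at most $\sum_{i+j>k}d(s_{ij})$, which decays exponentially in $k$. This proves the claim on dimension.

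\emph{2) implies 1).} Let $u$ be a limit word of a solution. By Lemma~\ref{lem.bal}, it is balanced, with some slope $\beta$. Write $u_n=N_{n+1}-N_n$ with integer $N_n$. All numbers $N_n-n\beta$ lie in an interval $[\gamma-1,\gamma]$, so each $N_n$ equals $\lfloor n\beta+\gamma\rfloor$ or $\lceil n\beta+\gamma\rceil-1$. The two choices differ only when $n\beta+\gamma$ is an integer. If the same choice is made at all such $n$, then $u\in\Omega_\beta$.

Otherwise, $\beta=p/q$, and each change of the choice produces a block of length $q$ with $p-1$ or $p+1$ ones, alternately. Balance allows only one change; call such a word \emph{skew}. In both cases, $\Omega_\beta$ lies in the closure of the shifts of $u$. Its words are thus admissible, and $\beta=\alpha(\theta)$.

It remains to exclude skew limit words. Suppose that the change is downward, so that, after a shift,
\[
N_n=\lfloor n\beta\rfloor\ \ (n<0),\qquad N_n=\lceil n\beta\rceil-1\ \ (n\ge0).
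\]
Let $u',u''\in\Omega_\beta$ be given, for all $n$, by the first and the second formula. The words $u$ and $u'$ agree before the index $-1$, where $u_{-1}=0$ and $u'_{-1}=1$. Hence $\theta\le CX_{-1}(u')\le\Theta^-(\beta)$, and so $\theta=\Theta^-(\beta)<\Theta^+(\beta)$.

For $n\ge0$, the counts $S_k(n)$ of $u$ do not exceed those of $u''$, and they are smaller for infinitely many $k$. By \eqref{eq.formula} and Lemma~\ref{lem.pos}, $X_n(u'')-X_n(u)$ is a strictly positive vector. It tends to zero as $n\to\infty$, because $u_n=u''_n$ for $n\ge0$.

Since $u$ is a limit word, the solution visits states $X_n(u'')-\xi$ with arbitrarily small vectors $\xi>0$. The linear flow keeps such an error positive and small. From such a state on, the output is therefore below $\theta$ at the ones of $u''$ and above $\theta$ at its zeros, so the itinerary follows $u''$ forever. It then has no skew limit word, a contradiction. An upward change is excluded in the same way, with all inequalities reversed.

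\emph{Bistability.} Assume only $Cv\ge0$, so that $d\ge0$. Let $\bar Z=(Z_{01}+Z_{10})/2$ and $\bar\theta=C\bar Z$. The maps $Q_1Q_0$ and $Q_0Q_1$ are
\[
x\mapsto\bar Z+M(x-\bar Z)\pm v/2 .
\]
The 2-cycle has the outputs $\bar\theta+G/2$ at its zero and $\bar\theta-G/2$ at its one, where $G=\sum_{j\ge0}d(jP)\ge|Cw|$.

The periodic word $0011$ alternates the two maps. Its state is $\bar Z+w/2$ at the second one and $\bar Z-w/2$ at the second zero. At the first zero, $S_k\ge\lceil k/2\rceil$, so the output is at least $CZ_{01}=\bar\theta+G/2$ by \eqref{eq.formula}. Likewise, at the first one it is at most $\bar\theta-G/2$. Thus, if $Cw\le0$, both words are admissible for $|\theta-\bar\theta|\le|Cw|/2$. If $Cw<0$, both cycles avoid the threshold in the interior of this interval, and they are stable.

\emph{1) implies 2).} Assume statement 1). Every admissible word defines a solution, so its frequency of ones in forward time is $\alpha(\theta)$. Also, all words of $\Omega_{\alpha(\theta)}$ are admissible, since they are limit words. If $\theta_k\to\theta$ and $\alpha(\theta_k)\to\beta$, then a limit of words from $\Omega_{\alpha(\theta_k)}$ is admissible for $\theta$ and has frequency $\beta$. Therefore $\alpha(\theta)$ is continuous. It equals $0$ for $\theta<0$ and $1$ for large $\theta$.

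Choose $\theta_k$ with $0<\alpha(\theta_k)<1/2$ and $\alpha(\theta_k)\to1/2$. These thresholds are bounded; let $\theta$ be a limit point. The words with $N_n=\lfloor n\alpha(\theta_k)\rfloor$ converge to the word
\[
\dots0101\,00\,1010\dots,\qquad u_0=u_1=0,
\]
which is thus admissible for $\theta$. Along it, $X_{-1}=X_1=Z_{10}$ and $X_3=Q_1Q_0(Z_{10})=Z_{10}+v$. Since $u_{-1}=1$ and $u_3=0$,
\[
CZ_{10}\le\theta\le CZ_{10}+Cv,
\]
so $Cv\ge0$. If $Cw\le0$, the periodic word $0011$ would be admissible for $\bar\theta$, although it is not mechanical. Hence $Cw>0$, and then $Cv>0$ by \eqref{eq.odd} and Lemma~\ref{lem.pos}. The assertion for $m\le3$ is Lemma~\ref{lem.three}.\hfill$\blacksquare$

\subsection*{The proof of Theorem~\ref{thm.corridor}}

By \eqref{eq.formula} and Lemma~\ref{lem.pos}, the state is entrywise non-decreasing in the counts $S_k$. For $\beta<\alpha$, the sequence $u_0+\dots+u_{n-1}-n\beta$ is unbounded above. At its record times, $S_k(n)>k\beta$ for all $k\le n$. Letting $\beta\to\alpha$ produces a limit word $\hat u$ with counts $\hat S_k(0)\ge\lceil k\alpha\rceil$ for all $k$. Every output value along $\hat u$ is a limit value of $y(t)$.

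Consider an interval $[t_n,t_{n+1}]$ of a word in $\Omega_\alpha$. If its letter is $0$, its counts are at most $\lceil k\alpha\rceil$, so its state is at most $X_0(\hat u)$. The impulse of $\hat u$ at the index $0$ is at least $F_1$, and later impulses only increase the output. If its letter is $1$, then $\alpha>0$ and $\hat u_{-1}=1$, and its counts are at most $\lceil(k+1)\alpha\rceil-1\le\hat S_k(-1)$. In either case, the output on the interval is dominated by an output segment of $\hat u$. Thus $\limsup y\ge\overline y_\alpha$.

Similarly, there is a limit word $\check u$ with $\check S_k(0)\le\lfloor k\alpha\rfloor$ for all $k$. An interval with the letter $1$ dominates the segment of $\check u$ that starts at the index $0$: the impulse there is at most $F_2$, and no other impulse arrives before the time $\Phi_1$ has elapsed. For an interval with the letter $0$, one has $\alpha<1$, $\check u_{-1}=0$, and $\check S_k(-1)\le\lfloor(k+1)\alpha\rfloor$, so it dominates the segment that starts at the index $-1$. Thus $\liminf y\le\underline y_\alpha$. For the last assertion, take $\theta\in I_\alpha$.\hfill$\blacksquare$

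\subsection*{The proof of Theorem~\ref{thm.steep}}

Choose a norm with $\|\e^{At}\|\le\e^{-\mu t}$ for some $\mu>0$. Let $U$ be a union of open balls of equal radius around the points of $\mathcal A_{p/q}$, so small that $|Cx-\theta|$ is bounded away from zero on $U$. The relay map sends $U$ into itself and contracts it to the cycle. For large $K$, the map $Q$ coincides with the relay map on $U$. The cycle is then exponentially stable, and the set $\mathcal E$ of states not attracted to it is closed and forward invariant. For part 1), it remains to show that $\mathcal E$ is null. The constants below do not depend on $K$ or on the choice of $F,\Phi$.

\emph{Step 1: an absorbing set.}
Let $\mathcal B$ be the set of $x\ge0$ with $\|x\|\le R$, subject also to $Ax\le0$ if $\Phi_1<\Phi_2$. In the latter case, Lemma~\ref{lem.pos} gives $A\e^{At}B<0$ for $t\ge\Phi_1$, and
\[
AQ(x)=\e^{AT}Ax+F(Cx)A\e^{AT}B,\quad T=\Phi(Cx).
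\]
Thus $AX_n$ is bounded above by a fixed negative vector plus a term that tends to zero. For large $R$, the compact convex set $\mathcal B$ is therefore forward invariant, and every solution enters it. On $\mathcal B$,
\[
Q'(x)=\e^{AT}+(F'J+\Phi'D)C,
\]
with $J=\e^{AT}B$ and $D=AQ(x)$. For some $c\in(0,1)$, all entries of $J$ lie in $[c,1/c]$, and so do those of $-D$ when $\Phi_1<\Phi_2$.

\emph{Step 2: frequent returns to $\Delta$.}
There is $n_0$ such that every relay solution starting in $\mathcal B$ reaches $U$ within $n_0$ steps. Otherwise, a limit of longer and longer relay orbits outside $U$ would be a relay solution that never enters $U$, contrary to Theorem~\ref{thm.main}. Consequently, for each $x\in\mathcal E\cap\mathcal B$ there is $k\le n_0$ with $CQ^k(x)\in\Delta$.

\emph{Step 3: expansion at each return.}
Let $|\cdot|$ be the maximum norm and
\[
\mathcal K=\{\xi\ne0:\ \min\nolimits_i\xi_i\ge\tfrac12c^2|\xi|\}.
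\]
For $\xi\in\mathcal K$ and $0\le s\le n_0\Phi_2$, the number $\eta=C\e^{As}\xi$ is at least $c_1|\xi|$, where $c_1=\tfrac12c^2\e^{-a_mn_0\Phi_2}$. Let $x\in\mathcal B$ have $Cx$ inside $\Delta$, and put $\sigma=\Phi'-F'\ge K$. Then
\[
-Q'(x)\e^{As}\xi=-(F'J+\Phi'D)\eta-\e^{A(T+s)}\xi .
\]
The entries of the first term lie in $[c\sigma\eta,\sigma\eta/c]$. For large $K$, those of $\e^{A(T+s)}\xi$ lie in $[0,c\sigma\eta/2]$. Hence the left-hand side belongs to $\mathcal K$ and has norm at least $\Lambda|\xi|$, where $\Lambda=cc_1K/2$.

\emph{Step 4: measure zero in $\mathcal B$.}
Call a piecewise $C^1$ curve in $\mathcal B$ \emph{monotone} if its velocity always lies in $\mathcal K$ or always lies in $-\mathcal K$. Along such a curve, the output after any fixed sequence of the actions $Q_0,Q_1$ is a strictly monotone function of the parameter. Fix a word of length $k\le n_0$. The parameter values whose orbits follow this word with outputs outside $\Delta$, and then have an output in $\Delta$, form an interval. On it, $Q^{k+1}$ maps the curve to a monotone curve and multiplies its speed by at least $\Lambda$. By Step 2, fewer than $2^{n_0+1}$ such intervals cover all points of $\mathcal E$ on the curve.

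Start with a unit-speed segment in $\mathcal B$ parallel to $[1,\dots,1]^\top$, and repeat this construction $r$ times. The first coordinate of a monotone curve is monotone and bounded, so a speed of at least $\Lambda^r$ forces a parameter interval of length $O(\Lambda^{-r})$. The points of $\mathcal E$ on the segment are thus covered by intervals of total length $O\bigl((2^{n_0+1}/\Lambda)^r\bigr)$. Take $K$ so large that $\Lambda>2^{n_0+1}$. By Fubini's theorem, $\mathcal E\cap\mathcal B$ is null.

\emph{Step 5: all initial states.}
Since $CB=0$, with $y=Cx$,
\[
\det Q'(x)=\det\e^{AT}\,\bigl(1+\Phi'(y)CA(x+F(y)B)\bigr).
\]
The row $CA$ is not parallel to $C$. On each hyperplane $Cx=y$, the determinant therefore vanishes at most on a proper affine subspace. So $Q$ is a local diffeomorphism outside a null set, and preimages of null sets are null. As $\mathcal E\subset\bigcup_nQ^{-n}(\mathcal E\cap\mathcal B)$, part 1) follows.

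For part 2), the Hill map converges to the relay map in $C^1$ on compact subsets of $\{x\ge0:\ Cx\ne\theta\}$. For large $\nu$, it is thus a contraction from the closure of each ball of $U$ into the next ball. This gives a stable $q$-cycle that attracts $U$ and tends to $\mathcal A_{p/q}$. Outside a countable union of hyperplanes, the relay solution never meets the threshold, and it enters $U$ after finitely many steps. The Hill solution from the same state then enters $U$ for all large $\nu$. Dominated convergence completes the proof.\hfill$\blacksquare$

\end{document}
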